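# A Short Proof of the Generalization Bound for Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Karczewski, Souza, and Garg (2024) bounded the generalization error of $E(n)$-equivariant graph neural networks (EGNNs) in terms of a depth-weighted sum $\Delta$ of logarithms of spectral norms. We give a short proof of their theorem whose only external ingredient is Hoeffding's inequality. We regard the normalized direction between two vertices as one more weight matrix, and we measure the size and the error of each embedding with a single norm. One product rule then handles every multiplication in the network, and one induction shows that weight errors are amplified by at most $e^\Delta$ times the input bound. Rounding the weights finishes the proof. The resulting bound has explicit constants and holds for all weights simultaneously, with no norm constraint fixed before training.

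## 1. Introduction

Many properties of a molecule are unchanged when it is moved rigidly or its atoms are renumbered. $E(n)$-equivariant graph neural networks (EGNNs; Satorras et al., 2021) build these symmetries into message passing. Their messages depend on distances between vertices, and each layer moves the vertices along the directions to their neighbors.

Karczewski et al. (2024, Proposition 4.1) proved the first generalization bound for this architecture. For a network with $L$ weight matrices of width at most $d$, and a sample of size $m$, it reads
$$\mathcal O\left(\frac{d\sqrt L}{\sqrt m}\sqrt\Delta+\frac{\sqrt{\log(2/\delta)}}{\sqrt m}\right),$$
where $\Delta$ is a sum of logarithms of spectral norms in which early layers count more.

Most of their proof concerns the sensitivity of the network to its weights. The difficulty is the coordinate update, which multiplies two quantities that both depend on earlier layers. They first bound the sizes of the embeddings, then derive three coupled recursions for Lipschitz constants, and then estimate the growth of those recursions. Matrix covers, an entropy integral, and Rademacher complexity complete the argument.

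In this paper, we show that the first of these calculations suffices, provided it is done in a norm that also records relative error. In that norm, multiplying by a normalized direction is no different from multiplying by a weight matrix.

In summary: *i)* we replace the sensitivity analysis by one product rule and one induction; *ii)* we deduce the full theorem by a standard rounding argument; *iii)* we obtain it uniformly over all weights, which justifies evaluating it at the norms of a trained network.

## 2. Related Work

**Generalization of GNNs.** Garg et al. (2020) gave Rademacher bounds for message-passing networks, and Liao et al. (2021) gave PAC-Bayesian ones. Brilliantov et al. (2024) developed a compositional PAC-Bayesian framework. Vasileiou et al. (2025) survey the area. The theorem proved here, including the quantity $\Delta$ and the role of $\varepsilon$-normalization, is due to Karczewski et al. (2024). Theirs is the only earlier proof of it that we know.

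**Parameter counting and rounding.** Discretizing parameters and taking a weighted union bound is classical (Blumer et al., 1987; Shalev-Shwartz & Ben-David, 2014). Related compression arguments give short proofs of other generalization bounds (Arora et al., 2018; Grønlund et al., 2021). Long & Sedghi (2020) state a general bound for Lipschitz-parameterized classes. Such results can shorten the statistical half of the original proof, but they leave its sensitivity analysis to be done. We claim no novelty for our rounding step.

**Perturbation bounds.** Comparing the error in a layer with a bound on its size is usual in rounding-error analysis (Higham, 2002), and it underlies the perturbation lemma of Neyshabur et al. (2018). Ma et al. (2026, Lemma 11) carry several estimates for multilayer perceptrons through one induction. Viewing an input-dependent factor as a matrix is familiar from ReLU activation patterns. Our contribution is to bring the EGNN coordinate update within this elementary kind of argument, by letting the error tolerance grow from layer to layer.

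## 3. Background

This section fixes the model and states the one result that we import. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and logarithms are natural.

### 3.1. E(n)-Equivariant Graph Neural Network

A geometric graph $G$ has finitely many vertices $v\in\mathcal V$, with attributes $c_v$ and coordinates $z_v$. Its edges $(u,v)\in\mathcal E$ have attributes $a_{uv}$. Write $\mathcal J(v)=\{u:(u,v)\in\mathcal E\}$.

A multilayer perceptron (MLP) $\phi$ is a composition of one or more maps $x\mapsto\psi(W_i^\phi x)$. Multiple inputs are concatenated. Biases are treated in Section 5.

Fix $\varepsilon>0$ and a number of layers $T=L_{\rm egnn}\ge1$. Put
$$h_v^{(0)}=c_v,\qquad z_v^{(0)}=z_v,\qquad r_{uv}^{(\ell)}=z_v^{(\ell)}-z_u^{(\ell)},\qquad N(r)=\frac{r}{\|r\|+\varepsilon}.$$
Layer $\ell\in\{0,\dots,T-1\}$ has three MLPs $\phi_\mu^\ell,\phi_z^\ell,\phi_h^\ell$, where $\phi_z^\ell$ is scalar-valued. It computes
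$$\mu_{uv}^{(\ell)}=\phi_\mu^\ell\big(h_u^{(\ell)},h_v^{(\ell)},\|r_{uv}^{(\ell)}\|,a_{uv}\big),\tag{1}$$
$$z_v^{(\ell+1)}=z_v^{(\ell)}+\frac1{|\mathcal J(v)|}\sum_{u\in\mathcal J(v)}N\big(r_{uv}^{(\ell)}\big)\,\phi_z^\ell\big(\mu_{uv}^{(\ell)}\big),\tag{2}$$
$$h_v^{(\ell+1)}=\phi_h^\ell\Big(h_v^{(\ell)},\sum_{u\in\mathcal J(v)}\mu_{uv}^{(\ell)}\Big).\tag{3}$$
An empty average is zero. The real-valued *scoring model* is
$$g(G)=\phi_{\rm out}\Big(\frac1{|\mathcal V|}\sum_{v\in\mathcal V}h_v^{(T)}\Big).\tag{4}$$

### 3.2. Generalization bounds via Hoeffding's inequality

We use the loss $\mathcal L(\hat y,y)=\min\{(\hat y-y)^2,1\}$. It takes values in $[0,1]$ and is 2-Lipschitz in $\hat y$.

**Definition 3.1** (Generalization error). For a sample $S=\{(G_j,y_j)\}_{j=1}^m\sim\mathcal D^m$, let
$$\mathcal R_S(g)=\mathbb E_{(G,y)\sim\mathcal D}\,\mathcal L(g(G),y)-\frac1m\sum_{j=1}^m\mathcal L(g(G_j),y_j).$$

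**Theorem 3.1** (Hoeffding, 1963). *If $X$ is the average of $m$ independent random variables with values in $[0,1]$, then $\mathbb P(|X-\mathbb EX|>t)\le2e^{-2mt^2}$ for every $t>0$.*

## 4. Main results

We work in the setting of Karczewski et al. (2024), but omit their assumption that the spectral norms are bounded.

**Assumption 4.1** (Inputs). There are $\beta,D\ge1$ such that, in every input graph, $\|c_v\|\le\beta$ and $|\mathcal J(v)|\le D$ at each vertex, and $\|z_v-z_u\|,\|a_{uv}\|\le\beta$ on each edge.

**Assumption 4.2** (Architecture). The MLPs in (1)–(3) have $L_\phi$ layers each, and $\phi_{\rm out}$ has $L_{\rm out}$ layers. The matrix shapes and activations are fixed. Every activation vanishes at $0$ and is $K_\psi$-Lipschitz, with $K_\psi\ge1$.

Let $L=3L_\phi T+L_{\rm out}$ be the number of weight matrices, $d$ their largest number of rows or columns, and $P\le d^2L$ their total number of entries. As in the original theorem, define
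$$\kappa(W)=\max\{1,\|W\|\},\qquad\Gamma=\frac{dmLD\beta K_\psi}{\min\{1,\varepsilon\}},\qquad\Delta=\sum_\phi w_\phi\sum_i\log\big(\Gamma\kappa(W_i^\phi)\big),\tag{5}$$
where $w_\phi=T-\ell+1$ for the three MLPs of layer $\ell$, and $w_{\phi_{\rm out}}=1$. We abbreviate
$$\lambda_\phi=\prod_i\Gamma\kappa(W_i^\phi),\qquad\text{so that}\qquad e^\Delta=\prod_\phi\lambda_\phi^{w_\phi}.$$
We have $L\ge4$, and the input in (1) forces $d\ge3$. Hence
$$\Gamma\ge\max\{12DK_\psi,\ 2\beta/\varepsilon,\ 4dm\beta\}.\tag{6}$$

The proof has three steps: (i) bound the effect of one multiplication; (ii) apply that bound to Equations (1)–(4); and (iii) round the weights.

### 4.1. Lemmata

Let $g$ and $\tilde g$ be scoring models whose weights satisfy
$$\|W_i^\phi-\tilde W_i^\phi\|\le\eta\quad\text{for all }i,\phi,\qquad\text{where }0<\eta\le1.\tag{7}$$
The numbers $\lambda_\phi$ and $\Delta$ always refer to $g$. Run both models on the same graph. If a quantity has value $q$ in the first run and $\tilde q$ in the second, define its size at tolerance $\tau>0$ by
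$$[q]_\tau=\max\Big\{\|q\|,\ \frac{\|q-\tilde q\|}{\tau}\Big\}.$$
Thus $[q]_\tau\le B$ says that $q$ has norm at most $B$ and error at most $\tau B$. Three properties are immediate:

- It is a norm of the pair $(q,\tilde q)$, and it is also subadditive under concatenation.
- It does not increase when $\tau$ increases.
- If a fixed map $f$ is $K$-Lipschitz and $f(0)=0$, then $[f(q)]_\tau\le K[q]_\tau$. This covers the activations and the map $r\mapsto\|r\|$.

It remains to treat multiplication.

**Lemma 4.1** (Product rule). *Suppose a matrix has values $A$ and $\tilde A$ in the two runs, with $\|A-\tilde A\|\le\tau$ and $\|\tilde A\|\le2\kappa(A)$. Then*
$$[Aq]_\tau\le3\kappa(A)[q]_\tau.\tag{8}$$
*Consequently, for $\tau\ge\eta$, each MLP $\phi$ of the model satisfies*
$$[\phi(q)]_\tau\le\frac{\lambda_\phi}{4D}[q]_\tau.\tag{9}$$

The proof is one triangle inequality (Appendix A). The next lemma contains everything that is specific to EGNNs.

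**Lemma 4.2** (Sensitivity of the scoring model). *Under (7), every input graph $G$ satisfies*
$$|g(G)-\tilde g(G)|\le\eta\,\beta\,e^{\Delta}.$$

To prove it, we view $N(r_{uv})$ as a one-column matrix of norm at most $1$. At each layer we raise $\tau$ until it covers the error in this matrix, and Lemma 4.1 then applies to the whole layer. The proof is in Appendix B.

### 4.2. Generalization bounds

**Proposition 4.1** (Generalization bound of the scoring model). *Let Assumptions 4.1 and 4.2 hold, let $\mathcal D$ be a distribution on graphs with labels in $[0,1]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, all scoring models $g$ simultaneously satisfy*
$$|\mathcal R_S(g)|\le\sqrt{\frac{12P\Delta+\log(2/\delta)}{2m}}+\frac1m\le\frac{4d\sqrt L}{\sqrt m}\sqrt\Delta+\sqrt{\frac{\log(2/\delta)}{2m}},\tag{10}$$
*where $\Delta$ is computed from the weights of $g$ by (5).*

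By Lemma 4.2, rounding each weight to $\mathcal O(\Delta)$ digits barely changes the model. Hoeffding's inequality and a union bound control all rounded models at once. The proof is in Appendix C.

## 5. Discussion

**Comparison with the original statement.** The right side of (10) is the bound of Karczewski et al. (2024, Proposition 4.1), with the same $\Gamma$, $\kappa$, and layer weights. Their sum for $\Delta$ also lists a final message MLP $\phi_\mu^T$, which does not affect $g$. Omitting its nonnegative terms only strengthens the bound.

**Comparison with the original proof.** Table 1 lists the ingredients of the two arguments. One small estimate is common to both, namely the Lipschitz continuity of $N$ (their Lemma 4.2). We obtain it from the identity (12) below.

*Table 1. Ingredients of the two proofs.*

| | Karczewski et al. (2024) | This paper |
|---|---|---|
| Auxiliary lemmas proved | nine | two |
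| Estimates for MLPs | size, input sensitivity, weight sensitivity, multiple inputs | one product rule |
| Coordinate update | separate telescoping argument | the same product rule |
| Inductions over EGNN layers | three | one |
| Growth of constants | three coupled recursions | explicit products |
| Imported results | Rademacher bound, entropy integral, matrix covering bound | Hoeffding's inequality |

**Trained weights.** The original proof fixes bounds on the spectral norms before drawing the sample, and sets them equal to $\kappa(W_i^\phi)$ in its last step. When the weights depend on the sample, this substitution needs a further union bound. Here the union over rounding precisions already supplies it.

**Biases.** The original paper absorbs biases by appending a constant $1$ to the input of each matrix. If $[q]_\tau\le b$ and $b\ge1$, then $[(q,1)]_\tau\le2b$. Every bound that we feed into an MLP in Appendix B is at least $1$, and these bounds only grow inside the MLP. The proof therefore covers biases with $2\Gamma$ in place of $\Gamma$, which at most doubles $\Delta$.

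## 6. Conclusion

We derived the EGNN generalization bound from a product rule, one induction, and Hoeffding's inequality. The argument also explains the layer weights in $\Delta$. A weight matrix enlarges all later embeddings, and their size is paid for once at each increase of the tolerance and once more at the output.

## A. Proof of Lemma 4.1

*Proof.* We have $\|Aq\|\le\kappa(A)[q]_\tau$ and
$$\|Aq-\tilde A\tilde q\|\le\|A-\tilde A\|\,\|q\|+\|\tilde A\|\,\|q-\tilde q\|\le\tau\big(1+2\kappa(A)\big)[q]_\tau.$$
This gives (8).

When $\tau\ge\eta$, every weight matrix $W$ meets the hypotheses of (8), because $\|\tilde W\|\le\|W\|+1\le2\kappa(W)$. One MLP layer therefore multiplies $[\cdot]_\tau$ by at most $3K_\psi\kappa(W)$, which is at most $\Gamma\kappa(W)/(4D)$ by (6). Multiplying over the layers gives (9). ∎

## B. Proof of Lemma 4.2

*Proof.* Define
$$\Lambda_\ell=\prod_{j<\ell}\lambda_{\phi_\mu^j}\lambda_{\phi_z^j}\lambda_{\phi_h^j},\qquad\tau_\ell=\eta\,\Lambda_1\cdots\Lambda_\ell,$$
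so that $\Lambda_0=1$ and $\tau_0=\eta$. We claim that, for $0\le\ell\le T$, all vertices $v$, and all edges $(u,v)$,
$$[h_v^{(\ell)}]_{\tau_\ell}\le\beta\Lambda_\ell\qquad\text{and}\qquad[r_{uv}^{(\ell)}]_{\tau_\ell}\le\beta\Lambda_\ell.\tag{11}$$
At $\ell=0$ the two runs agree, so this follows from Assumption 4.1. Assume (11) for some $\ell<T$, and drop the superscript $\ell$.

We first check that (8) applies to the directions. We have $\|N\|\le1$ everywhere, and
$$N(r)-N(\tilde r)=\frac{(r-\tilde r)+(\|\tilde r\|-\|r\|)\,N(\tilde r)}{\|r\|+\varepsilon}.\tag{12}$$
So $N$ is $(2/\varepsilon)$-Lipschitz. By (11) and (6),
$$\|N(r_{uv})-N(\tilde r_{uv})\|\le\frac{2\beta}\varepsilon\Lambda_\ell\tau_\ell\le\Gamma\Lambda_\ell\tau_\ell\le\Lambda_{\ell+1}\tau_\ell=\tau_{\ell+1}.$$
Hence (8) holds at tolerance $\tau_{\ell+1}$ for the one-column matrix $A=N(r_{uv})$, with $\kappa(A)=1$.

Write $[\cdot]=[\cdot]_{\tau_{\ell+1}}$ and $B=\beta\Lambda_\ell$, and let $\lambda_\mu,\lambda_z,\lambda_h$ be the factors of layer $\ell$. Since $\tau_{\ell+1}\ge\tau_\ell$, all of $[h_v]$, $[r_{uv}]$, and $[a_{uv}]$ are at most $B$. Applying Lemma 4.1 to (1)–(3) gives
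$$\begin{aligned}
[\mu_{uv}]&\le\frac{\lambda_\mu}{4D}\cdot4B=\frac{\lambda_\mu B}D,\\
[h_v^{(\ell+1)}]&\le\frac{\lambda_h}{4D}\,(B+\lambda_\mu B)\le\lambda_h\lambda_\mu B,\\
[N(r_{uv})\,\phi_z(\mu_{uv})]&\le3\cdot\frac{\lambda_z}{4D}\cdot\frac{\lambda_\mu B}D\le\lambda_z\lambda_\mu B,\\
[r_{uv}^{(\ell+1)}]&\le B+2\lambda_z\lambda_\mu B\le\lambda_h\lambda_z\lambda_\mu B.
\end{aligned}$$
The second line uses $|\mathcal J(v)|\le D$. The last uses $\lambda_h\ge3$ and the fact that each endpoint of the edge moves by an average of terms bounded in the third line. Since $\lambda_h\lambda_z\lambda_\mu B=\beta\Lambda_{\ell+1}$, this proves (11).

Finally, (4), (9), and (11) give $[g(G)]_{\tau_T}\le\lambda_{\phi_{\rm out}}\beta\Lambda_T$. Therefore
$$|g(G)-\tilde g(G)|\le\eta\beta\,(\Lambda_1\cdots\Lambda_T)\,\Lambda_T\,\lambda_{\phi_{\rm out}}=\eta\beta e^\Delta.$$
For the equality, a factor $\lambda_\phi$ from layer $\ell$ occurs once in each of $\Lambda_{\ell+1},\dots,\Lambda_T$ and once in the extra $\Lambda_T$. Its exponent is thus $T-\ell+1=w_\phi$. ∎

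## C. Proof of Proposition 4.1

*Proof.* For each integer $k\ge1$, let $\mathcal F_k$ be the set of scoring models whose $P$ weights all lie in $e^{-k}\mathbb Z\cap[-e^k,e^k]$. Then $|\mathcal F_k|\le(2e^{2k}+1)^P\le e^{3kP}$. By Theorem 3.1 and a union bound, the statement
$$|\mathcal R_S(\tilde g)|\le\sqrt{\frac{4kP+\log(2/\delta)}{2m}}\qquad\text{for all }k\ge1\text{ and all }\tilde g\in\mathcal F_k\tag{13}$$
fails with probability at most $\sum_{k\ge1}e^{3kP}\cdot\delta e^{-4kP}\le\delta$. Fix a sample for which (13) holds.

Let $g$ be any scoring model and put $k=\lceil2\Delta\rceil$. Since $\Delta\ge\log\Gamma>1$, we have $k\le3\Delta$. Each entry of a weight matrix $W$ has absolute value at most $\kappa(W)\le e^\Delta\le e^k$. Rounding all entries toward zero to multiples of $e^{-k}$ therefore gives a model $\tilde g\in\mathcal F_k$.

Each matrix changes by at most $\eta=de^{-2\Delta}\le1$ in Frobenius norm, and hence in spectral norm. By Lemma 4.2 and (6), every input graph satisfies
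$$|g(G)-\tilde g(G)|\le d\beta e^{-\Delta}\le\frac{d\beta}\Gamma\le\frac1{4m}.$$
The loss is 2-Lipschitz, so the expected and empirical losses each change by at most $1/(2m)$. Thus $|\mathcal R_S(g)|\le|\mathcal R_S(\tilde g)|+1/m$.

Together with (13) and $k\le3\Delta$, this is the first inequality in (10). The second follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$, $1/m\le\sqrt{P\Delta/m}$, $\sqrt6+1<4$, and $P\le d^2L$. ∎
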